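# Mixed-integer optimal control with switching costs: faster exact rounding and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Switching cost aware rounding turns a relaxed control with $M$ modes on $N$ equidistant intervals into a binary control of minimum cost whose accumulated deviation is at most $\theta$ mesh sizes. The shortest path approach to this problem traverses a graph with up to order $N\theta^{M-1}$ vertices. We show that most of them can be skipped when the costs change rarely. If $M$ is fixed, $1\le\theta\le N$, and the matrix of switching costs changes $R$ times, an optimal control can be computed in time $O((R+N/\theta)\,\theta^{M-1}\log^M(2\theta))$. For time-independent costs this is $N\theta^{M-2}$ up to logarithmic factors. Under the Strong Exponential Time Hypothesis, the exponent $M-1$ in the first bound cannot be lowered for any fixed $M\ge3$, even at the price of a polynomial dependence on $R+N/\theta$. Under the same hypothesis and for every fixed $\theta\ge1$, the base $\lfloor2\theta\rfloor+1$ of the exponential dependence on $M$ is optimal, already for minimizing the number of switches.

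**Keywords** Optimal control · Mixed-integer programming · Switching costs · Dynamic programming · Fine-grained complexity

**Mathematics Subject Classification** 49M25 · 90C11 · 90C39 · 68Q17

## 1 Introduction

The subject of this article is the rounding problem

$$
\begin{aligned}
\min_{m\in[M]^N}\ \ & c^s(m_1)+\sum_{t=2}^{N}c^t(m_{t-1},m_t)+c^f(m_N)\\
\text{s.t. }\ & \Big\|\sum_{k=1}^{t}(e_{m_k}-\alpha_k)\Big\|_\infty\le\theta\quad\text{for all }t\in[N].
\end{aligned}\tag{SCARP}
$$

It arises when a mixed-integer optimal control problem with $M\ge2$ modes is first relaxed and then rounded on an equidistant grid with $N$ intervals and mesh size $h$. The vector $\alpha_t\in[0,1]^M$, whose entries sum to one, is the average of the relaxed control on interval $t$. The *control* $m$ selects one mode per interval. The constraint keeps the integrated difference of the two below $\theta h$, which governs the error in the state trajectory. The costs are arbitrary real numbers. We assume $1\le\theta\le N$, since the constraint is void for $\theta\ge N$.

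Bestehorn, Hansknecht, Kirches and Manns [5] solve (SCARP) as a shortest path problem. Their main runtime result [5, Theorem 33] is the bound

$$
O\left(\frac{N(\lfloor2\theta\rfloor+3)^{2M}}{M((\lfloor2\theta\rfloor+3)^2-1)}\right),
$$

which has order $N\theta^{2M-2}$ for fixed $M$. The best later estimate known to us is linear in $N$ with the factor $\sqrt M(2\lceil\theta\rceil+1)^M$. It is reported in [6, Section 1] and goes back to [4]. Both estimates rest on visiting every vertex of a graph that can have order $N\theta^{M-1}$ vertices.

Bestehorn and Kirches [7] use matchings to treat costs that do not depend on the sequence of modes. They show that sequence-dependent costs make the problem NP-hard when $M$ is part of the input. Sager and Zeile [14] study rounding with a limited number of switches and relate it to scheduling.

Two questions remain. Can (SCARP) be solved in less time than it takes to list the vertices of the graph? And which part of the dependence on $\theta$ and $M$ is unavoidable?

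### 1.1 Contribution

Let $w:=\lfloor2\theta\rfloor+1$, and let

$$R:=|\{t: 2\le t<N,\ c^t\ne c^{t+1}\}|$$

be the number of changes of the cost matrix. Our benchmark is the standard recursion, which takes time $O(NM^2w^{M-1})$ (Proposition 2). This is essentially the estimate of [4, 6] with one redundant coordinate removed, and we do not regard it as new.

The main result, Theorem 7, solves (SCARP) exactly for fixed $M$ in time

$$O\big((R+N/\theta)\,\theta^{M-1}\log^M(2\theta)\big).$$

A single logarithm suffices if the costs are metric, as the number of switches is. For time-independent costs the bounds compare as follows, with $M$ fixed and logarithms omitted.

| Method | Runtime | $h\to0$ with horizon and tolerance $\theta h$ fixed |
|---|---|---|
| [5, Theorem 33] | $N\theta^{2M-2}$ | $h^{-(2M-1)}$ |
| Estimate reported in [6] | $N\theta^{M}$ | $h^{-(M+1)}$ |
| Proposition 2 | $N\theta^{M-1}$ | $h^{-M}$ |
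| Theorem 7 | $N\theta^{M-2}$ | $h^{-(M-1)}$ |

We complement the algorithm with three lower bounds. Two of them assume the Strong Exponential Time Hypothesis (SETH).

- Under SETH, the exponent $M-1$ in Theorem 7 is optimal for every fixed $M\ge3$. The hard instances have time-dependent costs in $\{0,1\}$ (Theorem 12).
- For unrestricted $R$ and fixed $M$, any polynomial saving over $N\theta^{M-1}$ carries over to $(\min,+)$-convolution (Theorem 12).
- Under SETH, the base $w$ is optimal for every fixed $\theta\ge1$, even if the objective is the number of switches (Theorem 14).

Several ideas are borrowed. Taking large steps in the interior of a region and recursing only near its boundary is known from linear stencil computations [2, 10]. There the large steps use the fast Fourier transform, which is not available for minimizing real costs. We replace it by a decomposition of walks into linearly independent cycles, in the spirit of normal forms for Parikh images [12], and by dominance queries [3]. The grouping of Boolean variables in Sect. 5.2 follows [13]. Lower bounds of a similar type for multi-machine scheduling appear in [8].

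### 1.2 Structure of the remainder

Section 2 recalls the label formulation. Section 3 shows how to cross a cube of labels in time nearly proportional to its surface. Section 4 assembles the algorithm and proves the runtime estimate. Section 5 contains the lower bounds, and Sect. 6 concludes.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $|x|=\sum_ix_i$ for $x\in\mathbb N_0^M$. Vectors are compared componentwise, and logarithms have base two. Constants in $O_M(\cdot)$ depend only on $M$. Arithmetic operations, comparisons, rounding and array accesses take unit time. A matrix $c$ is *metric* if $c(i,i)=0$ and $c(i,k)\le c(i,j)+c(j,k)$ for all $i,j,k$. Symmetry is not required.

## 2 The label formulation of (SCARP)

Following [5], the *label* of a control after $t$ intervals is $\sum_{k\le t}e_{m_k}$. The labels of a control form a lattice path that starts at $0$ and has steps in $\{e_1,\dots,e_M\}$.

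**Definition 1** (Tube and value function) Let $A(t):=\sum_{k\le t}\alpha_k$ and $D(x):=x-A(|x|)$. The *tube* is

$$\mathcal T:=\{x\in\mathbb N_0^M:\ |x|\le N,\ \|D(x)\|_\infty\le\theta\}.$$

For $x\ne0$, let $F(x,j)$ be the least cost, without $c^f$, of a lattice path in $\mathcal T$ from $0$ to $x$ whose last step is $e_j$. It is $\infty$ if there is no such path.

With the conventions $F(0,j):=0$ and $c^1(i,j):=c^s(j)$, we have

$$F(x,j)=\min_{i\in[M]}\ F(x-e_j,i)+c^{|x|}(i,j)\qquad\text{for }x\in\mathcal T\setminus\{0\}.\tag{2.1}$$

The optimal value of (SCARP) is the minimum of $F(x,j)+c^f(j)$ over $j\in[M]$ and $x\in\mathcal T$ with $|x|=N$.

**Proposition 2** *(SCARP) can be solved in time $O(NM^2w^{M-1})$.*

*Proof* A point $x\in\mathcal T$ is determined by $t=|x|$ and the offsets $x_i-\lceil A_i(t)-\theta\rceil\in\{0,\dots,w-1\}$ for $i<M$. We use these as an array address and evaluate (2.1) for increasing $t$. Each point costs $O(M^2)$. Stored minimizers yield an optimal control. □

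## 3 Shortest paths across a cube

Throughout this section, $c\in\mathbb R^{M\times M}$ is a single cost matrix.

### 3.1 Walks with prescribed counts

**Definition 3** (Walks and patterns) A *walk* of length $n\ge0$ is a sequence $u=(u_0,\dots,u_n)$ of modes. Its count vector and cost are

$$\chi(u):=\sum_{l=1}^ne_{u_l},\qquad c(u):=\sum_{l=1}^nc(u_{l-1},u_l).$$

It is a *cycle* if $n\ge1$, $u_0=u_n$, and $u_1,\dots,u_n$ are distinct. We let $\kappa_{kj}(v)$ be the least cost of a walk from $k$ to $j$ with count vector $v$, and $\infty$ if there is none.

A *pattern* $(u;C_1,\dots,C_r)$, $r\ge0$, consists of a walk $u$ and cycles that start at modes visited by $u$ and have linearly independent count vectors.

**Lemma 4** *There is a finite set $\mathcal P$ of patterns, depending only on $M$, such that for all $c,k,j,v$*

$$\kappa_{kj}(v)=\min\Big\{c(u)+\sum_{l=1}^rn_lc(C_l)\Big\}.$$

*The minimum runs over all $(u;C_1,\dots,C_r)\in\mathcal P$ with $u$ leading from $k$ to $j$ and all $n\in\mathbb N_0^r$ with $\chi(u)+\sum_ln_l\chi(C_l)=v$.*

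*Proof* Inserting a cycle into a walk at an occurrence of its first mode adds the count vectors and the costs. This proves "$\le$" for every set of patterns.

For the converse, take a walk that attains $\kappa_{kj}(v)<\infty$ and mark the first occurrence of each mode. If its length exceeds $M^2+M$, it has $M+1$ consecutive unmarked positions. Two of them, $l<l'$, carry the same mode, and for minimal $l'-l$ they bound a cycle. Deleting positions $l+1,\dots,l'$ removes this cycle and preserves the end modes and the set of visited modes. Repeating the deletion leaves a walk $\bar u$ of length at most $M^2+M$.

Let $\mathcal C$ be the set of cycles that start at a mode of $\bar u$. Consider the finitely many $n\in\mathbb N_0^{\mathcal C}$ with $\chi(\bar u)+\sum_Cn_C\chi(C)=v$. The minimum of $c(\bar u)+\sum_Cn_Cc(C)$ over them is $\kappa_{kj}(v)$. Let $n$ be the lexicographically largest minimizer.

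There are only finitely many cycles. Hence there is $\Delta=\Delta(M)$ such that every family of cycles with linearly dependent count vectors has a nonzero integer dependency $\lambda$ with $\|\lambda\|_\infty\le\Delta$. Suppose that the cycles with $n_C\ge\Delta$ had such a dependency. Then $n+\lambda$ and $n-\lambda$ would both be admissible, and their costs would average to the minimum. Both would be minimizers, and one would be lexicographically larger than $n$, a contradiction.

The cycles with $n_C\ge\Delta$ therefore have independent count vectors. Inserting $n_C$ copies of each of the other cycles into $\bar u$ gives a walk $u$ whose length is bounded in terms of $M$. We let $\mathcal P$ consist of all patterns whose walk obeys this bound. □

### 3.2 From the lower faces to the upper faces

We use the following standard tool, see [3].

**Lemma 5** *Fix $r\le M$. Given weighted points and query points in $\mathbb R^r$, $n\ge2$ in total, one can find for every query $x$ a point $y\le x$ of least weight in total time $O_M(n\log^{M-1}n)$.*

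*Proof* Sort in every coordinate, placing points before queries on ties. For $r\le1$ one scan suffices. Otherwise split at the median of the last coordinate and recurse on both halves. Then solve the $(r-1)$-dimensional problem formed by the points of the lower half and the queries of the upper half. The sorted orders are inherited in linear time, so the recursion takes time $O_M(n\log^{r-1}n)$. The initial sorting is covered because $M\ge2$. □

Let $Q=z+\{0,\dots,B-1\}^M$ be a cube of side $B$. An *entry* of $Q$ is a pair $(y,k)$ with $y\in Q$ and $y_k=z_k$. The *upper boundary* $\partial^+Q$ consists of all $x\in Q$ with $x_k=z_k+B-1$ for some $k$.

**Lemma 6** (Crossing a cube) *Let a value $G(y,k)\in\mathbb R\cup\{\infty\}$ be given for each entry of $Q$. Then all values*

$$H(x,j):=\min_{(y,k)}\ G(y,k)+\kappa_{kj}(x-y),\qquad x\in\partial^+Q,\ j\in[M],$$

*can be computed with minimizers in time $O_M(B^{M-1}\log^{M-1}(2B))$. If $c$ is metric, time $O_M(B^{M-1})$ suffices.*

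*Proof* There are $O_M(B^{M-1})$ entries and points of $\partial^+Q$. By Lemma 4 it suffices to treat a single pattern $(u;C_1,\dots,C_r)$, with $u$ leading from $k$ to $j$.

Complete the columns $\chi(C_1),\dots,\chi(C_r)$ by unit vectors to a nonsingular matrix $E$. Put $\delta:=|\det E|$ and $\varphi(x):=\delta E^{-1}x$, which is integral for integral $x$. Let $x':=x-\chi(u)$. Then $x'-y=\sum_ln_l\chi(C_l)$ holds for some $n\in\mathbb N_0^r$ if and only if

$$
\begin{aligned}
&\varphi_l(y)\equiv\varphi_l(x')\pmod\delta\ \ \text{ for }l\le r,\qquad \varphi_l(y)=\varphi_l(x')\ \ \text{ for }l>r,&&(3.1)\\
&\varphi_l(y)\le\varphi_l(x')\ \ \text{ for }l\le r.&&(3.2)
\end{aligned}
$$

In this case the pattern costs $c(u)+\psi(x')-\psi(y)$, where $\psi(x):=\delta^{-1}\sum_{l\le r}c(C_l)\varphi_l(x)$. We sort the points $y$ and the queries $x'$ into the classes defined by (3.1). Within each class we minimize $G(y,k)-\psi(y)$ subject to (3.2) by Lemma 5. This proves the first claim.

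Now let $c$ be metric, and let $v\in\mathbb N_0^M$ have support $S$. Deleting all but the last occurrence of each mode from $u_1,\dots,u_n$ does not increase the cost of a walk, and repeating a mode immediately is free. Hence $\kappa_{kj}(v)=\kappa_{kj}(\sum_{l\in S}e_l)$. These $O_M(1)$ numbers are found by enumeration.

For each $k$ and $S$ it remains to minimize $G(y,k)$ over the face $y_k=z_k$, subject to $y_l<x_l$ for $l\in S$ and $y_l=x_l$ for $l\notin S$. The condition for $l=k$ involves only $x$. We tabulate the prefix minima of $G(\cdot,k)$ on the face along the coordinates in $S\setminus\{k\}$, in time $O_M(B^{M-1})$. Each required minimum is then either over an empty set or a single table entry. □

## 4 Runtime complexity estimates

**Theorem 7** (Runtime for (SCARP)) *Let $M\ge2$ and $1\le\theta\le N$, and let the cost matrix change $R$ times. Then an optimal solution of (SCARP) can be computed in time*

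$$O_M\big((R+N/\theta)\,\theta^{M-1}\log^M(2\theta)\big).$$

*If all matrices $c^2,\dots,c^N$ are metric, the factor $\log^M(2\theta)$ can be replaced by $\log(2\theta)$.*

**Outline of the proof of Theorem 7**

We cover the tube by dyadic cubes that are large in its interior and shrink towards its boundary and towards the changes of the cost matrix. Section 4.1 shows that $F$ is needed only on the faces of these cubes. Section 4.2 bounds the total size of the faces.

### 4.1 The cube algorithm

Let $\Gamma:=\{1,N\}\cup\{t:2\le t<N,\ c^t\ne c^{t+1}\}$. A *dyadic cube* is a set $Q=z+\{0,\dots,B-1\}^M$ where $B$ is a power of two and $z\in B\mathbb N_0^M$. Put $\mu:=M(B-1)$. For $x\in Q$ with $|x|\le N$, both $x_i-z_i$ and $A_i(|x|)-A_i(|z|)$ lie in $[0,\mu]$. Hence

$$\|D(x)-D(z)\|_\infty\le\mu.\tag{4.1}$$

**Definition 8** (Types of cubes) A dyadic cube is *void* if $|z|>N$ or $\|D(z)\|_\infty>\theta+\mu$. A cube that is not void is

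- *unit* if $B=1$,
- *free* if $B\ge2$, $\|D(z)\|_\infty\le\theta-\mu$, and $[\,|z|,|z|+\mu\,]\cap\Gamma=\emptyset$,
- *mixed* otherwise.

By (4.1), void cubes are disjoint from $\mathcal T$, while unit and free cubes are contained in $\mathcal T$. All points $x$ of a free cube satisfy $1<|x|<N$ and have the same matrix $c^{|x|}$. After tabulating $A$ and the next element of $\Gamma$ for each $t$, the type of a cube is found in time $O_M(1)$.

**Algorithm 4.1** Call Visit on the cube with $z=0$ whose side is the smallest power of two above $N$. The procedure Visit$(Q)$ acts as follows.

1. If $Q$ is void, do nothing.
2. If $Q=\{x\}$ is unit, compute and store $F(x,\cdot)$ by (2.1), or store zeros if $x=0$.
3. If $Q$ is free with cost matrix $c$, set $G(y,k):=\min_iF(y-e_k,i)+c(i,k)$ for each entry. Compute $H$ by Lemma 6 and store it as $F$ on $\partial^+Q$.
4. If $Q$ is mixed, call Visit on its $2^M$ dyadic subcubes of half the side, in lexicographic order of their corners.

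A request for $F$ outside $\mathcal T$ returns $\infty$. Values are stored at the addresses from Proposition 2. The array is not initialized, which the next lemma justifies.

**Lemma 9** *Every value that Algorithm 4.1 requests at a point of $\mathcal T$ has been stored before, and all stored values are correct.*

*Proof* The visited cubes that are not mixed, the *leaves*, partition the initial cube. Suppose that $x'\le x$ lie in different leaves. In the smallest visited cube containing both, they belong to different subcubes, and the corner of the subcube of $x'$ is lexicographically smaller. So the leaf of $x'$ is processed first.

We use induction over the leaves. A leaf $Q$ requests values only at points $y-e_k\notin Q$ with $y\in Q$. If such a point is in $\mathcal T$, it lies in an earlier unit or free leaf $Q'$. Since $y\notin Q'$, it belongs to $\partial^+Q'$, so its values are stored and correct. This settles unit leaves.

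Let $Q$ be free and $x\in Q$. As $0\notin Q$, every lattice path from $0$ to $x$ enters $Q$ by a step $e_k$ at an entry $(y,k)$. The least cost of doing so within $\mathcal T$ is $G(y,k)$. The remainder of the path is a walk from $k$ with count vector $x-y$. Conversely, every such walk visits only labels between $y$ and $x$. These lie in $Q\subseteq\mathcal T$, so the walk is feasible and is charged by $c$. Thus $F(x,j)=H(x,j)$. □

### 4.2 Counting cubes

**Lemma 10** *The number of dyadic cubes of side $B$ that are not void is $O_M((N/B+1)(\theta/B+1)^{M-1})$. The number of mixed ones is*

$$O_M\big((N/B+1)(\theta/B+1)^{M-2}+(R+1)(\theta/B+1)^{M-1}\big).$$

*Proof* For a cube that is not void, $t=|z|$ is one of at most $N/B+1$ multiples of $B$. Given $t$, each $z_i$ is a multiple of $B$ within distance $\theta+\mu$ of $A_i(t)$, so it takes $O_M(\theta/B+1)$ values. Any $M-1$ coordinates determine the remaining one. This proves the first claim.

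A cube is mixed for one of two reasons. In the first case, $[t,t+\mu]$ meets $\Gamma$. This leaves at most $(M+1)(R+2)$ values of $t$ and gives the second summand.

In the second case, some $D_i(z)$ lies within distance $\mu$ of $\theta$ or $-\theta$. Given $t$ and $i$, this leaves $O_M(1)$ values of $z_i$. We choose $M-2$ further coordinates, and the last one is determined. This gives the first summand. □

*Proof of Theorem 7* All points of $\mathcal T$ with $|x|=N$ lie in unit leaves, so Lemma 9 yields the optimal value. Following the stored minimizers backwards and writing out the walks they describe produces an optimal control in time $O_M(N)$. The preprocessing takes time $O_M(N)$ as well.

Apart from the initial cube, every visited cube of side $B$ is one of the $2^M$ subcubes of a mixed cube of side $2B$. A free cube satisfies $B\le\mu\le\theta$. Cubes with $B>\theta$ are therefore only classified. By the first part of Lemma 10, their total number is $O_M(\sum_B(N/B+1))=O_M(N)$.

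Let $B\le\theta$. By Lemma 10 and $\theta\le N$, the number of visited cubes of side $B$ is

$$O_M\left(\frac{N\theta^{M-2}+(R+1)\theta^{M-1}}{B^{M-1}}\right)=O_M\left(\frac{(R+N/\theta)\,\theta^{M-1}}{B^{M-1}}\right).$$

By Lemma 6, each of them costs $O_M(B^{M-1}\log^{M-1}(2\theta))$, or $O_M(B^{M-1})$ in the metric case. The powers of $B$ cancel. There are at most $\log(2\theta)$ such values of $B$, which proves both claims. □

**Remark 11**

1. For $\alpha_t=(1/M,\dots,1/M)$ and fixed $M$, the tube has order $N\theta^{M-1}$ points. For $R=0$ and large $\theta$, the algorithm thus touches a vanishing fraction of them.
2. The metric case includes nonnegative switch-on and switch-off costs, as in the benchmark of [5]. It needs only prefix minima. For general matrices, the set $\mathcal P$ makes the constant grow very quickly with $M$.
3. If $R$ has order $N$, Theorem 7 gives no gain over Proposition 2.

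## 5 Lower bounds

SETH [11] states that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. If $\alpha_t=e_i$, we say that interval $t$ *requests* mode $i$. Using mode $j$ on this interval changes the deviation $D$ by $e_j-e_i$.

### 5.1 A fixed number of modes

We use two published results.

- Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $n$ numbers and target $U$ cannot be solved in time $O(U^{1-\varepsilon}2^{\delta n})$ [1].
- The problem MaxConv UpperBound asks whether three integer sequences $\xi,\eta,\zeta$, indexed by $0,\dots,n-1$, satisfy $\xi_i+\eta_j\le\zeta_{i+j}$ whenever $i+j<n$. It has a truly subquadratic algorithm if and only if $(\min,+)$-convolution has one [9, Theorem 2].

**Theorem 12** *Let $M$ be fixed.*

1. *Let $M\ge3$ and $\varepsilon,\gamma>0$. Under SETH, (SCARP) cannot be solved in time $O((R+N/\theta)^\gamma\,\theta^{M-1-\varepsilon})$, even for costs in $\{0,1\}$.*
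2. *Let $M\ge2$ and $\gamma\ge1/2$. An algorithm for (SCARP) with integer costs and runtime $O((N\theta^{M-1})^\gamma)$ yields one for MaxConv UpperBound with runtime $O(n^{2\gamma})$.*

Both parts use the same construction. Let $d:=M-1$. A *stage* is a path $p_0=0,p_1,\dots,p_L$ in $\mathbb Z^d$ with steps $\pm e_i$, together with exit costs $g(0),\dots,g(L)\in\mathbb N_0\cup\{\infty\}$ that are not all infinite.

**Lemma 13** *Let $n$ stages $(p^\nu,g_\nu)$ of lengths $L_\nu$ lie in $[-\rho,\rho]^d$, where $\rho$ is a positive integer. Let $\Omega$ exceed the sum of their largest finite exit costs. In time $O_M(N)$ one can construct an instance of (SCARP) with $\theta=dn\rho$ and $N=\sum_\nu(L_\nu+2)+4d\theta$ whose optimal value is*

$$\min\Big\{\sum_\nu g_\nu(l_\nu):\ \sum_\nu p^\nu_{l_\nu}=0\Big\}$$

*if this is finite, and at least $\Omega$ otherwise. Every cost is $0$, $\Omega$, or an exit cost. If the stages have $\tau$ turns and finite exit costs in total, then $R=O_M(\tau)$.*

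*Proof* We track the first $d$ coordinates of the deviation. The last coordinate is minus their sum. A step $+e_i$ is realized by requesting $M$ and using $i$, and a step $-e_i$ by requesting $i$ and using $M$.

A stage occupies intervals numbered $0,\dots,L+1$. For $l\in[L]$, let $r_l$ and $o_l\ne r_l$ be the requested and the used mode that realize $p_l-p_{l-1}$. Intervals $0$ and $L+1$ request $M$, and we put $o_0:=r_{L+1}:=M$. At the respective times we permit the transitions

- $(o_{l-1},o_l)$ and $(r_l,r_{l+1})$ for $l\in[L]$, at cost zero,
- $(o_l,r_{l+1})$ for $0\le l\le L$ with $g(l)<\infty$, at cost $g(l)$.

Between stages only $(M,M)$ is permitted, at cost zero. All other transitions cost $\Omega$, and $c^s=c^f=0$. Since $o_l\ne r_l$, the permitted mode sequences in a stage are exactly $o_0,\dots,o_l,r_{l+1},\dots,r_{L+1}$ with $g(l)<\infty$. Such a sequence costs $g(l)$ and adds $p_l$ to the deviation. By the choice of $\theta$, it never violates the constraint.

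After the last stage we permit a single mode sequence, at cost zero. For each $i\in[d]$, it realizes $\theta$ steps $+e_i$, then $2\theta$ steps $-e_i$, then $\theta$ steps $+e_i$. It is feasible if and only if it starts at deviation zero. This gives the optimal value.

The cost matrix changes only next to the end of a stage, a turn or a finite exit cost, and $O(d)$ times in the final part. □

*Proof of Theorem 12* For an integer $q$, let $\operatorname{val}(z):=\sum_{i=1}^dz_iq^{i-1}$.

*Part 1.* We may assume $\varepsilon\le1$. Let $a_1,\dots,a_n\le U$ be a Subset Sum instance, and let $q$ be minimal with $q^d>U$. Write $a_\nu=\operatorname{val}(v_\nu)$ with $v_\nu\in\{0,\dots,q-1\}^d$. The instance is solvable if and only if some subset of the $v_\nu$ sums to an element of

$$Z:=\{z\in\{0,\dots,nq-1\}^d:\ \operatorname{val}(z)=U\}.$$

Each coordinate of $z\in Z$ is determined modulo $q$ by the preceding ones. So $Z$ has at most $n^d$ elements and can be listed coordinate by coordinate.

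For each $z\in Z$ we form $n+1$ stages, which are shortest paths with fewer than $d$ turns. Stage $\nu\le n$ leads to $v_\nu$ and has exit cost zero at both ends. The last stage leads to $-z$ and has exit cost zero at its far end. All other exit costs are infinite.

Lemma 13 with $\rho=nq$ and $\Omega=1$ gives $\theta=O(n^2q)$, $N=O(\theta)$ and $R=O(n)$. The optimal value is zero if and only if some subset sums to $z$. An algorithm as in the statement would therefore solve Subset Sum in time $n^{O(1)}(q+q^{d-\varepsilon})$. Since $d\ge2$, this is $n^{O(1)}U^{1-\varepsilon/d}$, contrary to [1].

*Part 2.* Let the entries of $\xi,\eta,\zeta$ lie in $[-W,W]$, and let $q$ be minimal with $q^d\ge n$. Two stages visit every point $p$ of $\{0,\dots,q-1\}^d$ once, in snake order. Their exit costs are $W-\xi_{\operatorname{val}(p)}$ and $W-\eta_{\operatorname{val}(p)}$. A third stage visits every point $p$ of $-\{0,\dots,2q-2\}^d$ once and has exit costs $W+\zeta_{\operatorname{val}(-p)}$. An exit cost is infinite if its index is at least $n$.

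Since $\operatorname{val}$ is linear, Lemma 13 with $\rho=2q$ gives the optimal value

$$3W+\min_{i+j<n}(\zeta_{i+j}-\xi_i-\eta_j),$$

which decides the instance. Moreover $N=O(n)$ and $\theta^{M-1}=O(n)$. □

### 5.2 Minimizing the number of switches

Now let $c^s=c^f=0$, and let every change of mode cost one. We call this problem (MinSwitch).

**Theorem 14** *For every fixed $\theta\ge1$, (MinSwitch) is NP-hard. Moreover, let $0<\varepsilon<1$ and $\gamma\ge1$. Under SETH the following holds.*

1. *For every fixed $\theta\ge1$, (MinSwitch) cannot be solved in time $O((\lfloor2\theta\rfloor+1-\varepsilon)^MN^\gamma)$.*
2. *If $\theta$ is part of the input, it cannot be solved in time $f(M)\,\theta^{(1-\varepsilon)M}N^\gamma$ for any function $f$.*

**Outline of the proof of Theorem 14**

We regard the deviations as registers with $w$ values each. A tight budget of switches forces the control to execute a program on these registers. The program guesses a truth assignment and tests it against every clause without destroying it.

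**Registers and instructions**

Let $K:=w-1\ge2$ and let $M\ge4$ be even. Call $s_i:=D_i+K/2$ the *level* of mode $i$. The sum of all levels is constant. Two modes $a,b$ are auxiliary, and the others are *registers*.

We write $i^r$ for $r$ consecutive requests of $i$, and call $\langle i\rangle:=i^{w}$ an *anchor*. A feasible control uses $i$ at least once in this anchor, since otherwise $D_i$ would drop by $w>2\theta$. For a given control we select one such interval in every anchor as its *marker*.

The instance starts with a preamble. Split the modes into pairs, the first being $(a,b)$. For each pair $(i,i')$, the preamble contains $\langle i\rangle$ followed by $K$ intervals with $\alpha_t=(e_i+e_{i'})/2$. Using $i$ throughout this part is feasible and yields $(s_i,s_{i'})=(K,0)$.

All later $\alpha_t$ are unit vectors. After the preamble, the levels of every control are therefore integers. Since $K/2\le\theta<(K+1)/2$, the constraint of (SCARP) then reads $0\le s_i\le K$ for all $i$.

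There are two instructions on distinct registers $i,j$.

- Move$(i,j)$ transfers an arbitrary integer amount, possibly zero, between $s_i$ and $s_j$.
- Choose$(i,r;j,r')$, where $r,r'\in[K]$ and $r+r'>K$, either transfers $r$ from $s_i$ to $s_j$ or transfers $r'$ from $s_j$ to $s_i$.

An *execution* of a sequence of instructions is a choice of transfers that keeps all levels in $\{0,\dots,K\}$. Each instruction is encoded by a *frame* of requests with a *budget*:

$$
\begin{aligned}
\text{Move}(i,j):&\quad\langle a\rangle\,\langle i\rangle\,\langle j\rangle\,\langle b\rangle\,a^K\,\langle b\rangle,&&\text{budget }3,\\
\text{Choose}(i,r;j,r'):&\quad\langle a\rangle\,i^r\,j^{r'}\,\langle b\rangle\,a^K\,\langle b\rangle,&&\text{budget }2.
\end{aligned}
$$

The last anchor of a frame is also the first anchor of the next frame, in which $a$ and $b$ exchange roles.

**Lemma 15** *Consider a feasible control between the first and the last marker of a frame.*

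1. *Its number of switches is at least the budget. In case of equality, $(s_a,s_b)=(0,K)$ at the last marker.*
2. *If equality holds and $(s_a,s_b)=(K,0)$ at the first marker, then the registers change according to the instruction.*

*Conversely, starting from $(s_a,s_b)=(K,0)$, every execution of the instruction is realized by a feasible control that meets the budget and is constant on the first and on the last anchor.*

*Proof* If the control is not constant between the last two markers, it has at least two switches there. Together with the switches forced by the earlier markers, this exceeds the budget. So assume that it is constant there. Then the block $a^K$ lowers $s_a$ and raises $s_b$ by $K$. Hence $(s_a,s_b)$ equals $(K,0)$ before this block and $(0,K)$ at the last marker.

In a Move frame, the markers force three switches. In a Choose frame, a single switch would mean that only $a$ and $b$ are used. Then $s_a+s_b$ would rise by $r+r'>K$ and end at $K$, which is impossible. This proves the first claim.

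Under the assumptions of the second claim, $s_a+s_b$ is the same at both ends, and so is the sum of the register levels. In a Move frame only $a,i,j,b$ are requested or used, which gives the claim. In a Choose frame the control uses $a$, then one register $z$, then $b$. As the register sum is preserved, $z$ is used exactly $r+r'$ times. If $z\notin\{i,j\}$, then $s_z$ would rise by more than $K$. The cases $z=j$ and $z=i$ are the two outcomes of the instruction.

For the converse, use $a$ on $\langle a\rangle$ and $b$ from the first $\langle b\rangle$ on. In a Choose frame, use the receiving register on $i^rj^{r'}$. In a Move frame, follow the requests, but shift the switch from $i$ to $j$ by the amount to be transferred, which is less than $w$. Every level changes monotonically within the frame, so the control is feasible. □

For a program, let $\sigma$ be $M/2$ plus the sum of the budgets. The markers up to the start of the first frame force $M/2$ switches. Lemma 15 thus has two consequences.

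- An execution that starts from the levels produced above for the preamble gives a feasible control with $\sigma$ switches.
- A feasible control with at most $\sigma$ switches meets every budget exactly. From the second instruction on, it therefore describes an execution from some initial levels.

**Testing a tuple of registers**

For a set $P$ of registers, Mix$(P)$ applies Move to all ordered pairs in $P$. It preserves the total level of $P$. It can reach every distribution with this total, by transferring from registers above their target to registers below their target.

Let $j\notin P$, fix $j'\in P$, and let $r\in[K]$. We define Rot$(j,r,P)$ as Mix$(P)$ followed by Choose$(j,w-r;j',r)$. Every execution replaces $s_j$ by $(s_j+r)\bmod w$ and changes the total of $P$ by the opposite amount.

An execution exists whenever the new total lies in $[0,|P|K]$. Indeed, let Mix put as much as possible into $j'$ if $P$ has to give, and as little as possible if $P$ has to receive. We read $r$ modulo $w$ and let Rot be empty for $r\equiv0$.

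Let $q\ge2$, and reserve disjoint sets $P_1$ and $P_2$ of $2q$ and $2(q-1)$ registers. Let $j_1,\dots,j_q$ be further distinct registers and $v\in\{0,\dots,K\}^q$. The program Test$(j_1,\dots,j_q;v)$ consists of

1. Rot$(j_l,-v_l,P_1)$ for $l=1,\dots,q$,
2. Rot$(j_l,-1,P_2)$ for $l=1,\dots,q$,
3. the inverses of these $2q$ rotations in reverse order.

**Lemma 16** *Every execution of Test restores the totals of $P_1$ and $P_2$ and all levels outside these sets. Let $P_2$ have total $(q-1)K$. If $(s_{j_1},\dots,s_{j_q})=v$, there is no execution. If $(s_{j_1},\dots,s_{j_q})\ne v$ and $P_1$ has total $qK$, there is one.*

*Proof* Step 3 retraces the levels $s_{j_l}$ and both totals, which gives the first claim. After step 1, register $j_l$ has level zero if and only if its original level was $v_l$. In step 2, the set $P_2$ gives $K$ to each of these registers that has level zero and receives $1$ from each of the others.

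If the tuple equals $v$, then $P_2$ would have to give $qK$, which it does not have. Otherwise its total stays between $0$ and $(q-1)K+q\le2(q-1)K$. The total of $P_1$ changes by at most $K$ per rotation and so stays in $[0,2qK]$. Hence all rotations can be executed. □

**The reduction**

*Proof of Theorem 14* Let $p$ be even. Call a vector in $\{0,\dots,K\}^p$ *balanced* if its sum is $pK/2$. Let $n_l$ count the vectors in $\{0,\dots,K\}^{p/2}$ with sum $l$. By symmetry $n_l=n_{pK/2-l}$, so the Cauchy–Schwarz inequality bounds the number of balanced vectors by

$$\sum_ln_l^2\ \ge\ \frac{w^p}{pK/2+1}\ \ge\ \frac{w^{p-1}}{p}.$$

For a positive integer $\beta$ with $2^\beta\le w^{p-1}/p$, we can thus fix a decoding map $\{0,\dots,K\}^p\to\{0,1\}^\beta$ that is already surjective on the balanced vectors.

Consider a $k$-CNF formula with $n$ variables and no repeated clauses. Split the variables into $g\ge k$ groups of at most $\beta$ variables. Each group receives $p$ *data registers*, whose levels decode to an assignment of the group. Put $q:=kp$. Together with $P_1$, $P_2$, $a$ and $b$, there are

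$$M=gp+4q$$

modes. We form the pairs of the preamble within the groups and within $P_1$ and $P_2$. The program has three parts.

1. Apply Mix to the set of all data registers.
2. Apply Choose$(i,K;i',K)$ to each pair $(i,i')$ of $P_2$.
3. For each clause, select $k$ groups that contain its variables. Apply Test to their $q$ data registers, once for every tuple $v$ whose decoding falsifies the clause.

Suppose that the formula is satisfiable. The preamble gives the data registers the total $gpK/2$, so part 1 can produce balanced vectors that encode a satisfying assignment. Part 2 swaps the levels $(K,0)$ in each pair of $P_2$. The totals of $P_1$ and $P_2$ are $qK$ and $(q-1)K$, so all tests can be executed by Lemma 16. Hence $\sigma$ switches suffice.

Conversely, a feasible control with at most $\sigma$ switches describes an execution of parts 2 and 3. Part 2 is possible only if every pair of $P_2$ has levels $(K,0)$ or $(0,K)$, so $P_2$ has total $(q-1)K$. By Lemma 16, all tests see the same data, and these data avoid every falsifying tuple. They decode to a satisfying assignment.

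Each frame has length $O(w)$ and each test has $O(q^3)$ frames. For fixed $k$ and $p$ and for $g\le n+k$, both $N$ and the construction time are therefore at most $w^{q+1}n^{O(1)}$.

For fixed $\theta$, take $\beta=\lfloor\log(w^{p-1}/p)\rfloor$ and $g=\max\{k,\lceil n/\beta\rceil\}$, with $p$ large enough that $\beta\ge1$. The reduction is polynomial, and $k=3$ gives NP-hardness.

For the first claim, note that $p/\beta\to1/\log w$ as $p\to\infty$. We can therefore fix $p$, independently of $k$, such that $(w-\varepsilon)^{p/\beta}=2^{1-\delta}$ with $\delta>0$. Since $M=pn/\beta+O(1)$, the assumed algorithm would solve $k$-SAT in time $2^{(1-\delta)n}n^{O(1)}$ for every $k$. This contradicts SETH.

For the second claim, fix $p$ with $(1-\varepsilon)p/(p-1)\le1-\varepsilon/2$. Given $k$, let $g$ be a constant and $\beta=\lceil n/g\rceil$. Let $w\ge3$ be minimal with $w^{p-1}\ge p2^\beta$, and put $\theta=(w-1)/2$. Then $M$ is constant and $w=O(2^{n/(g(p-1))})$. The assumed algorithm would take time

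$$w^{(1-\varepsilon)gp+4q+\gamma(q+1)}\,n^{O(1)}.$$

For sufficiently large $g$ this is at most $2^{(1-\varepsilon/4)n}n^{O(1)}$, which again contradicts SETH. □

## 6 Conclusion

For a fixed number of modes, (SCARP) on an equidistant grid can be solved exactly in time $(R+N/\theta)\theta^{M-1}$ up to logarithmic factors. For time-independent costs, this improves the order $N\theta^{2M-2}$ of [5] to $N\theta^{M-2}$, which is below the worst-case size of the underlying graph. Under SETH, the exponent $M-1$ in the general bound is optimal for each $M\ge3$. Under the same hypothesis, the base $\lfloor2\theta\rfloor+1$ of the standard recursion is optimal for each $\theta\ge1$.

We have not determined the exact exponent for $R=0$ and a given $M$. In that case Theorem 14 shows only that it cannot be reduced to $(1-\varepsilon)M$ for all $M$. Our results concern worst-case complexity, and a numerical study of the metric variant remains to be done.
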